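\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Trading redundancy for computation\\ in linear systems with adversarial workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed solvers defend against adversarial workers by sending each equation to several of them. We quantify what this redundancy buys. A server sees the rows of a consistent linear system in $d$ unknowns and may ask $n$ random, anonymous workers for each right-hand side. At least a fraction $\alpha$ of the workers answer exactly, and at most a fraction $\beta<\alpha$ share any one wrong answer, so the adversaries may be a large majority. Let $\alpha_n=\alpha\,T_{n-1}(\sqrt{\alpha/\beta})^2$, where $T_j$ is the Chebyshev polynomial, and let $L=\max\{1,\lfloor1/\alpha_n\rfloor\}$.

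For fixed $\alpha,\beta,n$, we give a polynomial-time algorithm that accepts arbitrary rows, consults the workers on $O(d^L\log(d/\varepsilon))$ of them, and with high probability determines every other right-hand side to within $\varepsilon$. The rows and the solution are normalized, and $\varepsilon$ must be small enough to resolve the wrong answers. An honest plurality therefore suffices even with one answer per row. Conversely, statistical query algorithms making polynomially many queries need sample size $\widetilde\Omega(d^K)$ whenever $K\ge2$, where $K=\lfloor1/\alpha\rfloor$ for $n=1$ and $K=\lfloor1/(\alpha_n+5n^3\beta)\rfloor$ for $n\ge2$. The two exponents coincide for $n=1$ and whenever the term $5n^3\beta$ does not change the integer part.
\end{abstract}

\section{Introduction}

A solver that depends on untrusted workers has to decide how often to repeat each question. \citet{li2022} proposed a randomized Kaczmarz (RK) method for $Ax=b$ that sends every selected row to $n$ workers and follows the mode of their answers. Their adversaries fall into categories, and all members of a category make the same error. The reliable workers can thus be the largest group while being a small minority. Redundancy is what lets that method operate at adversary rates above $1/2$.

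Voting is expensive in this regime. If the reliable fraction is $\alpha$, then $n$ must be of order $1/\alpha$ before a typical sample contains a reliable worker at all. We ask how much redundancy the problem itself requires, and what a solver loses when it has less.

We use the following model. The solution $x^*\in\R^d$ satisfies $\|x^*\|\le1$. The server sees rows $a_1,a_2,\dots$ with $\|a_i\|\le1$, but it does not see $b_i=\ip{a_i}{x^*}$. The answers that the pool of workers would give for $b_i$ form a probability measure $\nu_i$ on $\R$. The server may \emph{query} row $i$ once, and it then receives $n$ independent draws from $\nu_i$, without the identities of the workers. Both $a_i$ and $\nu_i$ may depend on $x^*$ and on the entire past, but they are fixed before the workers are drawn.

\begin{assumption}\label{ass}
There are known constants $0<\beta<\alpha\le1$ and $\Delta>0$ such that, for every $i$:
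\begin{enumerate}
\item[(a)] (Plurality.) $\nu_i\{b_i\}\ge\alpha$, and $\nu_i\{y\}\le\beta$ for every $y\ne b_i$.
\item[(b)] (Resolution.) Every closed interval of length $\Delta$ that misses $b_i$ has $\nu_i$-mass at most $(\alpha+\beta)/2$.
\end{enumerate}
\end{assumption}

Part (a) is a quantitative form of the hypothesis of \citet{huang2023} that each error category is smaller than the reliable one. It restricts neither the number of categories nor the size of the errors. Part (b) follows from (a) if distinct answers differ by more than $\Delta$, as they do in finite precision. Our bounds depend on $\Delta$ only logarithmically.

\subsection{Contribution}

Let $T_j$ be the Chebyshev polynomial of the first kind. Define
\begin{equation}\label{eq:def}
\alpha_n=\alpha\,T_{n-1}\big(\sqrt{\alpha/\beta}\big)^2,\quad
L=\max\{1,\lfloor1/\alpha_n\rfloor\},\quad
K=\begin{cases}\lfloor1/\alpha\rfloor,&n=1,\\ \lfloor1/(\alpha_n+5n^3\beta)\rfloor,&n\ge2.\end{cases}
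\end{equation}
The number $\alpha_n$ acts as the reliable fraction after $n$-fold repetition. For example, $\alpha_1=\alpha$ and $\alpha_2=\alpha^2/\beta$. For fixed $\alpha,\beta,n$, and under Assumption~\ref{ass}, we prove the following.

\begin{enumerate}
\item[(i)] For arbitrary rows and any accuracy $\varepsilon\le\Delta$, a polynomial-time algorithm recovers all but $O(d^L\log(d/\varepsilon))$ entries of $b$ (Theorem~\ref{thm:upper}). It recovers $x^*$ if the system remains well posed after that many rows are deleted (Corollary~\ref{cor:solve}). This includes $n=1$, at every adversary rate below one.
\item[(ii)] If $K\ge2$, there are well-conditioned random systems on which this algorithm needs only $O(d^L\log d)$ rows in total, while statistical query algorithms with polynomially many queries need sample size $\widetilde\Omega(d^K)$ (Theorem~\ref{thm:lower}).
\item[(iii)] For a fixed ratio $\beta/\alpha$, the two bounds locate a transition at
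\[
n=\frac{\ln(1/\alpha)}{2\arccosh\sqrt{\alpha/\beta}}+O(1)
\]
workers per row. Above it the exponent of $d$ is one. Below it both exponents grow geometrically with each worker removed (Corollary~\ref{cor:threshold}).
\end{enumerate}

On the systems in (ii), exhaustive search succeeds with $O(d)$ rows and $n=1$. The benefit of redundancy that we measure is therefore computational.

\subsection{Related work}

\noindent\textbf{Kaczmarz method.}
RK converges linearly on consistent systems \citep{strohmer2009} and up to a horizon on noisy ones \citep{needell2010}. The convergence bounds of \citet{li2022} and \citet{huang2023} for the mode also have a horizon, which is positive whenever a wrong category can win the vote. They reduce it with a block-list, which requires persistent identities. Quantile variants need no repetition, but they assume well-spread rows and a minority of corruptions \citep{haddock2022}. For streaming spherical rows with randomly placed adversarial errors, \citet{battaglia2026} prove convergence up to a corruption rate of about $7\%$.

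\medskip
\noindent\textbf{Robust regression.}
The closest algorithmic result is due to \citet{dpt2021}. They recover $x^*$ exactly from one answer per row, for general row distributions, when $\alpha>1/2$. \citet{chen2021} treat a noisy online version in the same range. For $\alpha\le1/2$, list-decodable regression returns several candidates. It allows forged rows, but needs certifiably anti-concentrated reliable rows \citep{kkk2019,ry2020,bakshi2024}. Statistical query lower bounds are known for that problem \citep{dkpps2021} and for errors independent of the rows \citep{dgklp2025}. These works do not study the effect of repeating a row.

\medskip
\noindent\textbf{Techniques.}
Our algorithm applies space dilation \citep{shor1977} after a polynomial linearization \citep[cf.][]{arora2011}. Its cuts are soft, as in the noisy bisection of \citet{horstein1963}, and its guarantee has the ``knows what it knows'' form of \citet{kwik2008}. The pairing of Chebyshev-weighted collision counts with moment-matching lower bounds comes from support size estimation \citep{wu2019}. Our lower bound uses the oracle of \citet{feldman2017} and hides a Gauss--Hermite quadrature in a random direction, following \citet{dks2017}. \citet{dkrs2023} extended that approach to singular distributions. We give a direct argument because we need the exact exponent.

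\section{Algorithm}\label{sec:alg}

The server keeps an ellipsoid that is meant to contain the vector of all monomials of $x^*$ of degree at most $L$. For each row, the ellipsoid gives a set of possible values of $b_i$. If this set is short, the row is \emph{certified} and no worker is needed. Otherwise the server queries the row and uses the answers to shrink the volume of the ellipsoid.

\subsection{The lifted ellipsoid}

Put $r=L+1$. Let $V$ be the orthogonal sum of the spaces of symmetric tensors of orders $0,\dots,L$ over $\R^d$. Its dimension is $D=\binom{d+L}{L}$. Define
\[
\phi(x)=(1,x,\dots,x^{\otimes L}),\qquad v(t)=(1,t,\dots,t^L),\qquad
\Pi_a(z_0,\dots,z_L)=\big(\ip{a^{\otimes j}}{z_j}\big)_{j=0}^L .
\]
Then $\Pi_a\phi(x)=v(\ip ax)$. If $0<\|a\|\le1$, the map $\Pi_a:V\to\R^r$ is onto and has norm at most one. The state of the server is a positive definite matrix $H$ on $V$. For $a\neq0$ set
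\[
G_a=(\Pi_aH^{-1}\Pi_a^\top)^{-1},\qquad F_a=\{t\in[-1,1]:v(t)^\top G_av(t)\le1\}.
\]
Every update is specified by an onto map $P:V\to\R^s$, a nonzero vector $w\in\R^s$ and two numbers $\theta_\parallel,\theta_\perp$. With $G=(PH^{-1}P^\top)^{-1}$, it replaces $H$ by
\begin{equation}\label{eq:update}
H^+=H+P^\top\Big(\theta_\perp G+(\theta_\parallel-\theta_\perp)\frac{Gww^\top G}{w^\top Gw}\Big)P .
\end{equation}

\subsection{The two steps}

\noindent\textbf{Weighted step.}
Consider the polynomial
\[
q(p)=\tfrac12\big(1+T_{n-1}(2p/\beta-1)\big)=T_{n-1}\big(\sqrt{p/\beta}\big)^2=\sum_{j=0}^{n-1}q_jp^j .
\]
It takes values in $[0,1]$ on $[0,\beta]$, it is nondecreasing on $[\beta,\infty)$, and $\alpha q(\alpha)=\alpha_n$. Given answers $y_1,\dots,y_n$, let $N$ be the number of indices $j\ge2$ with $y_j=y_1$. The \emph{weight} of $y_1$ is
\[
\omega=\sum_{j=0}^{n-1}q_j\binom Nj\Big/\binom{n-1}j .
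\]
It may be negative, and $|\omega|\le\Omega:=\sum_j|q_j|$. Note that $\Omega\ge q(1)\ge1$. Put
\[
\bar\alpha=\min\{\alpha_n,1\},\qquad \lambda=r\bar\alpha-1,\qquad h=\frac{\lambda}{18r\Omega^2}.
\]
Since $L=\lfloor1/\bar\alpha\rfloor$, we have $0<\lambda\le1$. The weighted step is \eqref{eq:update} with
\begin{equation}\label{eq:weighted}
P=\Pi_a,\qquad w=v(y_1),\qquad \theta_\parallel=h(\bar\alpha-\omega),\qquad
\theta_\perp=h\Big(\bar\alpha-\frac{1-\omega}L\Big).
\end{equation}

\noindent\textbf{Comparison step.}
This step is used when $F_a$ consists of a few tiny intervals, but $t_-=\min F_a$ and $t_+=\max F_a$ are more than $\varepsilon$ apart. Let $c_1,c_2,\dots$ be the left endpoints of the components of $F_a$, and let
\[
f_\pm(t)=\prod_{j:\,|c_j-t_\pm|>\varepsilon/4}\frac{t-c_j}{t_\pm-c_j}.
\]
These polynomials have degree at most $L$ (Lemma~\ref{lem:narrow}), so there is a $2\times r$ matrix $C$ with $Cv(t)=(f_-(t),f_+(t))$. Take $w=(1,0)$ if $|y_1-t_-|\le\varepsilon/2$, and take $w=(0,1)$ if $|y_1-t_+|\le\varepsilon/2$. Otherwise choose between these two vectors with a fair coin. With $\gamma=(\alpha-\beta)/3$, the comparison step is \eqref{eq:update} with this $w$ and
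\begin{equation}\label{eq:compare}
P=C\Pi_a,\qquad\theta_\parallel=-\frac\gamma{1+\gamma},\qquad\theta_\perp=\frac\gamma{1-\gamma}.
\end{equation}

\subsection{Parameters}

Fix an accuracy $0<\varepsilon\le\min\{\Delta,1/2\}$ and a failure probability $0<\delta\le1/2$. For $\eta\in(0,1)$ define
\[
g=\min\Big\{\gamma^2,\frac{\lambda^2}{36r\Omega^2}\Big\},\quad
\Gamma=\Big(\frac{11}\eta\Big)^{2L},\quad
\xi=\eta\Big(\frac8\varepsilon\Big)^L,\quad
m_0=\frac{2D}g\ln\frac{4r^2\Gamma}{g\delta}.
\]
Choose $\eta$ to be the largest power of $1/2$ in $(0,1)$ for which
\begin{equation}\label{eq:eta}
16\,m_0\,\xi^2\le\delta .
\end{equation}
The left side tends to zero like $\eta^2\ln(1/\eta)$. Hence $\eta$ exists, and $\ln(1/\eta)=O(\ln(d/(\varepsilon\delta)))$ for fixed $\alpha,\beta,n$. Condition \eqref{eq:eta} also gives $\xi\le1/4$ and $\eta\le\varepsilon/8$. The full method is Algorithm~\ref{alg}.

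\begin{algorithm}[h]
\caption{\textsc{Certifying equations with $n$ workers per query}}\label{alg}
\begin{algorithmic}[1]
\STATE Initialize $H=\frac{\delta}{2r}I$
\FOR{each row $a=a_i$}
\IF{$a=0$}
\STATE Certify the row with $\hat b_i=0$
\ELSIF{$\|G_a\|\le\Gamma$}
\STATE Query the row and perform the weighted step \eqref{eq:weighted}
\ELSIF{$F_a$ has diameter greater than $\varepsilon$}
\STATE Query the row and perform the comparison step \eqref{eq:compare}
\ELSE
\STATE Certify the row with any $\hat b_i\in F_a$ (with $\hat b_i=0$ if $F_a$ is empty)
\ENDIF
\ENDFOR
\STATE \textbf{Output}: the certified equations $\ip{a_i}x=\hat b_i$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

Table~\ref{tab:notation} collects the main symbols. Implicit constants depend only on $\alpha,\beta,n$ unless we say otherwise. Running times count exact real arithmetic operations, and finding the real roots of a univariate polynomial of degree at most $2L$ counts as one operation.

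\begin{table}[h]
\centering\small
\begin{tabular}{||c|l||}
\hline
$n$ & Number of answers for a queried row\\ \hline
$\alpha,\ \beta$ & Bounds on the reliable fraction and on each error category\\ \hline
$\alpha_n$ & Effective reliable fraction, see \eqref{eq:def}\\ \hline
$L,\ K$ & Exponents of $d$ in the upper and lower bounds\\ \hline
$r,\ D$ & $L+1$ and the lifted dimension $\binom{d+L}L$\\ \hline
$m_0$ & Bound on the number of queried rows\\ \hline
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

\subsection{Main Results}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds, and let $0<\varepsilon\le\min\{\Delta,1/2\}$ and $0<\delta\le1/2$. On any finite or infinite sequence of rows, Algorithm~\ref{alg} queries at most
\[
m_0=O\Big(d^L\ln\frac d{\varepsilon\delta}\Big)
\]
rows and certifies all the others. It uses $O(d^{2L})$ operations per row. With probability at least $1-\delta$, every certified row satisfies $|\hat b_i-b_i|\le\varepsilon$.
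\end{theorem}

The algorithm thus replaces the adversarial errors by at most $m_0$ erasures, however many rows there are. What remains is a system that is consistent up to $\varepsilon$, and it can be passed to ordinary RK or to any least squares solver. Call a random row $a$ \emph{$(\sigma,\pi)$-spread} if $\Prob(|\ip au|\ge\sigma)\ge\pi$ for every unit vector $u$.

\begin{corollary}\label{cor:solve}
In the setting of Theorem~\ref{thm:upper}, run Algorithm~\ref{alg} on $m$ rows, and let $\hat x$ be a least squares solution of the certified equations.
\begin{enumerate}
\item[(a)] Suppose that, for every unit vector $u$, more than $m_0$ rows satisfy $|\ip{a_i}u|\ge\sigma$. Then $\|\hat x-x^*\|\le\sqrt m\,\varepsilon/\sigma$ with probability at least $1-\delta$.
\item[(b)] Suppose that the rows are i.i.d.\ and $(\sigma,\pi)$-spread, and that $m\ge C_0m_0/\pi^2$ for a suitable absolute constant $C_0$. Then the same bound holds with probability at least $1-2\delta$.
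\end{enumerate}
\end{corollary}

For the lower bound, the samples $(a,y_1,\dots,y_n)$ are i.i.d. A \emph{statistical query} algorithm accesses their distribution through the oracle $\mathrm{VSTAT}(m)$ of \citet{feldman2017}. It submits a function $\Phi$ of one sample, with values in $[0,1]$. If $\mu=\E\Phi$, the oracle may return any number within
\[
\max\big\{1/m,\ \sqrt{\mu(1-\mu)/m}\big\}
\]
of $\mu$. This is the accuracy provided by $m$ samples, so we call $m\ge1$ the sample size. Queries may be adaptive, and all other computation is free.

\begin{theorem}\label{thm:lower}
Fix $\alpha,\beta,n$ with $K\ge2$. There is a constant $c>0$ such that, for all large $d$, there is a family of i.i.d.\ instances, indexed by the unit vectors $x^*\in\R^d$, with the following properties.
\begin{enumerate}
\item[(a)] Assumption~\ref{ass} holds with $\Delta=d^{-K-1}$ and with $O(1)$ error categories. The rows are $(1/(4\sqrt d),c)$-spread.
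\item[(b)] Suppose that an algorithm makes at most $Q\ge1$ queries to $\mathrm{VSTAT}(m)$, and that for every instance and every valid oracle it returns $\hat x$ with $\|\hat x-x^*\|\le1/2$ with probability at least $1/2$. Then
\[
m\ge c\,\Big(\frac d{\ln(dQ)}\Big)^K .
\]
\end{enumerate}
\end{theorem}

Corollary~\ref{cor:solve}(b), with $\varepsilon=d^{-K-L-1}$, solves these same instances in polynomial time from $O(d^L\ln d)$ rows in total. Without a time limit, $O(d)$ rows and one answer per row suffice. Indeed, $x^*$ satisfies the equation $\ip ax=y_1$ with a probability that exceeds that of every other $x$ by at least $c(\alpha-\beta)$. These events have VC dimension $O(d)$, so $x^*$ satisfies the largest number of sampled equations with high probability.

\begin{corollary}\label{cor:threshold}
Fix $\rho\in(0,1)$ and let $\beta=\rho\alpha$. Put $\kappa=2\arccosh(\rho^{-1/2})$ and $n^*=1+\kappa^{-1}\ln(1/\alpha)$. If $n>n^*+\kappa^{-1}\ln2$, then $L=1$. If $n\le n^*$, then
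\[
\big\lfloor c_\rho\,e^{\kappa(n^*-n)}\big\rfloor\le K\le L\le4e^{\kappa(n^*-n)},
\]
where $c_\rho>0$ depends only on $\rho$.
\end{corollary}

\begin{proof}
We have $\alpha_n=\alpha\cosh^2(\kappa(n-1)/2)$, which lies between $\frac14e^{\kappa(n-n^*)}$ and $e^{\kappa(n-n^*)}$. Moreover $5n^3\beta/\alpha_n\le20n^3e^{-\kappa(n-1)}$, which is bounded in terms of $\rho$. Now apply \eqref{eq:def}.
\end{proof}

The last estimate also shows that, for fixed $\rho$, the correction $5n^3\beta$ is exponentially small in $n$ relative to $\alpha_n$. Table~\ref{tab:example} evaluates \eqref{eq:def} in a case where voting would need on the order of a thousand workers per row.

\begin{table}[h]
\centering\small
\begin{tabular}{||c|c|c|c|c||}
\hline
$n$ & $1$ & $2$ & $3$ & $4$\\ \hline
$\alpha_n$ & $0.001$ & $0.01$ & $0.361$ & $13.69$\\ \hline
Upper exponent $L$ & $1000$ & $100$ & $2$ & $1$\\ \hline
Lower exponent $K$ & $1000$ & $71$ & $2$ & --\\ \hline
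\end{tabular}
\caption{Exponents of $d$ for $\alpha=10^{-3}$ and $\beta=10^{-4}$.}\label{tab:example}
\end{table}

\subsection{Convergence Guarantee}

We show that every query increases $\ln\det H$ by at least $g$, while the potential
\[
Z=\phi(x^*)^\top H\phi(x^*)
\]
barely increases in expectation. Write $\|w\|_G^2=w^\top Gw$, and let $Z^+$ be the potential after an update. In the analysis of a single step we drop the row index, and expectations are conditional on the past and on $(a,\nu)$.

\begin{lemma}\label{lem:update}
If $|\theta_\parallel|,|\theta_\perp|\le1/2$, then the matrix $H^+$ in \eqref{eq:update} is positive definite, and
\[
\det H^+=(1+\theta_\parallel)(1+\theta_\perp)^{s-1}\det H,\qquad \tr H^+\le\tr H+\tr(P^\top GP).
\]
Let $X=\|P\phi(x^*)\|_G^2$. Let $X_\perp$ be the squared $G$-distance from $P\phi(x^*)$ to the line $\R w$, and let $X_\parallel=X-X_\perp\ge0$. Then
\[
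X\le Z,\qquad Z^+-Z=\theta_\parallel X_\parallel+\theta_\perp X_\perp .
\]
\end{lemma}

\begin{proof}
The matrix $R=H^{-1/2}P^\top GPH^{-1/2}$ is an orthogonal projection of rank $s$. The vector $u=H^{-1/2}P^\top Gw/\|w\|_G$ is a unit vector in its range. By \eqref{eq:update},
\[
H^{-1/2}H^+H^{-1/2}=I+\theta_\parallel uu^\top+\theta_\perp(R-uu^\top).
\]
This gives positivity, the determinant and $H^+\preceq H+P^\top GP$. For $z=H^{1/2}\phi(x^*)$ we have $\|z\|^2=Z$, $z^\top Rz=X$ and $\ip uz^2=X_\parallel$. The remaining claims follow.
\end{proof}

The inequality $X\le Z$ with $P=\Pi_a$ shows that
\begin{equation}\label{eq:valid}
Z\le1\quad\Longrightarrow\quad\ip a{x^*}\in F_a\quad\text{for every nonzero row }a.
\end{equation}

The next lemma is where $\alpha_n$ enters. The bounds $q\ge0$ and $q\le1$ on the wrong answers give two separate inequalities for the potential. The coefficients in \eqref{eq:weighted} combine them so that the random weight cancels from the first-order change of $\ln\det H$.

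\begin{lemma}\label{lem:weighted}
A weighted step increases $\ln\det H$ by at least $g$ and $\tr H$ by at most $r\Gamma$. It satisfies $\E Z^+\le Z$.
\end{lemma}

\begin{proof}
Both $|\theta_\parallel|$ and $|\theta_\perp|$ are at most $3\Omega h\le1/2$, and $\theta_\parallel+L\theta_\perp=h\lambda$. Since $\ln(1+\theta)\ge\theta-\theta^2$ for $|\theta|\le1/2$, the increase in $\ln\det H$ is at least
\[
h\lambda-9r\Omega^2h^2=\frac{\lambda^2}{36r\Omega^2}\ge g.
\]
The trace bound follows from $\|G_a\|\le\Gamma$ and $\|\Pi_a\|\le1$.

By Lemma~\ref{lem:update},
\[
Z^+-Z=h\Big(\bar\alpha X-\omega X_\parallel-\frac{1-\omega}LX_\perp\Big).
\]
Here $X$ does not depend on the answers, and $X_\parallel,X_\perp$ depend only on $y_1$. If $y_1=b$, then $w=P\phi(x^*)$, so $X_\parallel=X$ and $X_\perp=0$. Given $y_1$, the count $N$ is binomial with parameters $n-1$ and $\nu\{y_1\}$. Hence $\E[\omega\mid y_1]=q(\nu\{y_1\})$, and this number lies in $[0,1]$ when $y_1\ne b$. Consequently
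\[
\E[\omega X_\parallel]\ge\nu\{b\}\,q(\nu\{b\})\,X\ge\bar\alpha X,\qquad \E[(1-\omega)X_\perp]\ge0 .
\]
These two inequalities give $\E Z^+\le Z$.
\end{proof}

\begin{lemma}\label{lem:narrow}
The set $F_a$ has at most $L$ components. If $\|G_a\|>\Gamma$, each has length at most $\eta$.
\end{lemma}

\begin{proof}
The polynomial $v(t)^\top G_av(t)-1$ has degree $2L$ and a positive leading coefficient. Each component of the set where it is nonpositive accounts for at least two roots, counted with multiplicity. This proves the first claim.

Suppose that $F_a$ contains an interval of length $\eta$. Let $u\in\R^r$ and $f(t)=\ip u{v(t)}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
f(t)^2\le u^\top G_a^{-1}u\qquad(t\in F_a).
\end{equation}
Interpolate $f$ at $L+1$ points of that interval with spacing $\eta/L$. The coefficients of the $j$th Lagrange polynomial have $\ell_1$ norm at most $2^L(L/\eta)^L/(j!(L-j)!)$. Summing over $j$ gives
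\[
\|u\|\le\frac{(4L/\eta)^L}{L!}\max_{F_a}|f|\le\Big(\frac{11}\eta\Big)^L\max_{F_a}|f| .
\]
With \eqref{eq:cs}, this yields $G_a^{-1}\succeq\Gamma^{-1}I$, that is, $\|G_a\|\le\Gamma$.
\end{proof}

\begin{lemma}\label{lem:compare}
A comparison step is well defined. It increases $\ln\det H$ by at least $g$ and $\tr H$ by at most $r\Gamma$. If $Z\le1$, it satisfies $\E Z^+\le Z+4\xi^2$.
\end{lemma}

\begin{proof}
We have $f_\pm(t_\pm)=1$, and the coefficients of $f_\pm$ have $\ell_1$ norm at most $(8/\varepsilon)^L$. We claim that
\begin{equation}\label{eq:small}
t\in F_a,\quad|t-t_\pm|>3\varepsilon/8\quad\Longrightarrow\quad|f_\pm(t)|\le\xi .
\end{equation}
By Lemma~\ref{lem:narrow}, such a $t$ is within $\eta\le\varepsilon/8$ of some $c_j$, and this $c_j$ occurs in the product defining $f_\pm$. Its factor is at most $4\eta/\varepsilon$ in absolute value, and every other factor is at most $8/\varepsilon$. This proves \eqref{eq:small}.

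In particular $|f_-(t_+)|,|f_+(t_-)|\le1/4$. So for every unit vector $u\in\R^2$, one of $t=t_\pm$ gives $|\ip u{Cv(t)}|\ge3/(4\sqrt2)>1/2$. By \eqref{eq:cs}, $PH^{-1}P^\top=CG_a^{-1}C^\top\succeq I/4$. Thus $P$ is onto and $\|G\|\le4$. It follows that $\tr(P^\top GP)\le8(8/\varepsilon)^{2L}\le\Gamma$. Since $\gamma\le1/3$, Lemma~\ref{lem:update} applies, and the determinant is multiplied by $1/(1-\gamma^2)\ge e^g$.

Now let $Z\le1$, so that $b\in F_a$ by \eqref{eq:valid}. Recall that $P\phi(x^*)=(f_-(b),f_+(b))$. We show that
\begin{equation}\label{eq:goodhint}
\Prob(X_\perp\le4\xi^2)\ge(1+\gamma)/2 .
\end{equation}
The intervals $I_\pm=[t_\pm-\varepsilon/2,t_\pm+\varepsilon/2]$ are disjoint. Suppose that $|b-t_-|\le3\varepsilon/8$. Then $b\in I_-$, and Assumption~\ref{ass} with $\varepsilon\le\Delta$ gives $\nu(I_-)-\nu(I_+)\ge\gamma$. So $w=(1,0)$ with probability at least $(1+\gamma)/2$. For this $w$, \eqref{eq:small} gives $X_\perp\le4f_+(b)^2\le4\xi^2$. The case $|b-t_+|\le3\varepsilon/8$ is symmetric. In the remaining case $|f_-(b)|,|f_+(b)|\le\xi$, and $X_\perp\le4\xi^2$ for either choice of $w$. This proves \eqref{eq:goodhint}.

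On the event in \eqref{eq:goodhint} we have $Z^+-Z\le\theta_\parallel X+4\xi^2$, because $\theta_\perp-\theta_\parallel\le1$. In all cases $Z^+-Z\le\theta_\perp X$. Hence
\[
\E Z^+-Z\le\Big(\frac{1+\gamma}2\theta_\parallel+\frac{1-\gamma}2\theta_\perp\Big)X+4\xi^2=4\xi^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $zD$ queries have been made, and put $B=2r^2\Gamma/\delta$. Lemmas~\ref{lem:weighted} and~\ref{lem:compare} and the inequality $\det H\le(\tr H/D)^D$ give
\[
gz\le\ln(1+zB)=\ln\frac{2B}g+\ln\Big(\frac g{2B}+\frac{gz}2\Big)\le\ln\frac{2B}g+\frac{gz}2 .
\]
Therefore $zD\le m_0$, whatever the answers are.

Let $Z_i$ be the potential and $k_i$ the number of queries after $i$ rows. Define
\[
W_i=Z_i+\frac{\delta(m_0-k_i)}{2m_0}\ \ge\ Z_i .
\]
Since $\|\phi(x^*)\|^2\le r$, we have $W_0\le\delta$. Stop the process when $Z_i$ first exceeds one. By \eqref{eq:eta}, $4\xi^2\le\delta/(2m_0)$, so the two lemmas show that the stopped process is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta$ we have $Z_i\le1$ for all $i$. On this event \eqref{eq:valid} places $b_i$ in $F_{a_i}$ for every nonzero row. Every certified value is then within $\varepsilon$ of $b_i$.

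Finally, each update has rank at most $r$. So $H^{-1}$ can be maintained, and $G_a$ and $F_a$ computed, in $O(D^2)$ operations per row.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:solve}]
In (a), for every unit vector $u$ some certified row has $|\ip{a_i}u|\ge\sigma$. The certified matrix therefore has smallest singular value at least $\sigma$. Its right-hand side has error at most $\sqrt m\,\varepsilon$, which gives the claim.

In (b), the sets $\{a:|\ip au|\ge\sigma\}$ have VC dimension $O(d)$, and $m_0\ge\max\{d,\ln(1/\delta)\}$. By the VC inequality, with probability at least $1-\delta$ each of these sets contains at least $\pi m/2>m_0$ rows. The argument for (a) then applies.
\end{proof}

\subsection{Imitating the Reliable Workers}

For the lower bound we need a group of small categories that $n$ answers cannot distinguish from a group containing the reliable category. The same polynomial $q$ determines how large such a group has to be if fractional numbers of categories are allowed. The first lemma lets us round to integers.

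\begin{lemma}\label{lem:buffer}
If $s_1,\dots,s_n\in\R$ satisfy $\sum_j|s_j|/j\le1/3$, then there are $x_0,\dots,x_n\in(-1,1)$ with $\sum_iT_j(x_i)=s_j$ for $1\le j\le n$.
\end{lemma}

\begin{proof}
Write $\exp(-2\sum_{j=1}^ns_jz^j/j)=1+\sum_{j\ge1}e_jz^j$. Then $\sum_{j\ge1}|e_j|\le\exp(2/3)-1<1$. So the polynomial $f=T_{n+1}+\sum_{j=1}^ne_jT_{n+1-j}$ alternates in sign at the $n+2$ extremal points of $T_{n+1}$. It therefore has $n+1$ roots $x_i\in(-1,1)$, and
\[
\prod_{i=0}^n(1-2x_iz+z^2)=2z^{n+1}f\Big(\frac{z+z^{-1}}2\Big)=1+\sum_{j=1}^ne_jz^j+O(z^{n+1}).
\]
Take logarithms and use $\ln(1-2xz+z^2)=-2\sum_{j\ge1}T_j(x)z^j/j$.
\end{proof}

\begin{lemma}\label{lem:twins}
If $K\ge1$, there are finite multisets $\mathcal X,\mathcal Y\subset(0,\beta]$ with
\[
\sum_{p\in\mathcal X}p=\frac1K,\qquad\sum_{p\in\mathcal X}p^j=\alpha^j+\sum_{p\in\mathcal Y}p^j\quad(1\le j\le n).
\]
\end{lemma}

\begin{proof}
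It is enough to obtain $\sum_{\mathcal X}p\le1/K$, since we can then add the same elements to both multisets. For $n=1$, let $\mathcal Y$ be empty and let $\mathcal X$ split $\alpha$ into parts of size at most $\beta$.

Let $n\ge2$, and take the nodes $p_i=\frac\beta2(1+\cos\frac{i\pi}{n-1})$ for $0\le i<n$. Let $\ell_i$ be the value at $\alpha$ of the $i$th Lagrange polynomial for these nodes. Since $\alpha>p_0>p_1>\cdots$, the sign of $\ell_i$ is $(-1)^i$. Also $q(p_i)$ equals one for even $i$ and zero for odd $i$. Hence
\[
\alpha\sum_{i\text{ even}}\ell_i=\alpha q(\alpha)=\alpha_n .
\]
Move the node $p_{n-1}=0$ slightly to the right and recompute the $\ell_i$. By continuity we may assume that their signs are unchanged and that $\alpha\sum_{i\text{ even}}\ell_i\le\alpha_n+\beta$.

Put $N_i=\alpha\ell_i/p_i$. If $f$ is a polynomial of degree at most $n$ with $f(0)=0$, then interpolating $f(p)/p$ gives $f(\alpha)=\sum_iN_if(p_i)$. Round $N_i$ toward zero to an integer $\bar N_i$. Put $|\bar N_i|$ copies of $p_i$ into $\mathcal X$ if $i$ is even, and into $\mathcal Y$ if $i$ is odd. Then $\sum_{\mathcal X}p\le\alpha_n+\beta$, and
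\[
f(\alpha)=\sum_{\mathcal X}f-\sum_{\mathcal Y}f+\mathcal R(f),\qquad\text{where }\mathcal R(f)=\sum_i(N_i-\bar N_i)f(p_i).
\]

It remains to absorb $\mathcal R$. The polynomials $f_j(p)=T_j(2p/\beta-1)-T_j(-1)$, $1\le j\le n$, form a basis of the space of such $f$, and $|\mathcal R(f_j)|\le2n$. Let $J=3n^2$. Apply Lemma~\ref{lem:buffer} with $s_j=\mathcal R(f_j)/(2J)$ and with $s_j=-\mathcal R(f_j)/(2J)$, and map $(-1,1)$ onto $(0,\beta)$ by $x\mapsto\beta(1+x)/2$. This gives multisets $\mathcal Z^+,\mathcal Z^-$ of $n+1$ points each, with
\[
\sum_{\mathcal Z^+}f_j-\sum_{\mathcal Z^-}f_j=\mathcal R(f_j)/J\qquad(1\le j\le n).
\]
Add $J$ copies of $\mathcal Z^+$ to $\mathcal X$ and $J$ copies of $\mathcal Z^-$ to $\mathcal Y$. The power sum identities now hold, and
\[
\sum_{\mathcal X}p\le\alpha_n+\beta+3n^2(n+1)\beta\le\alpha_n+5n^3\beta\le1/K.\qedhere
\]
\end{proof}

\subsection{Statistical Query Lower Bound}

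\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\psi_j$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. Gauss--Hermite quadrature provides distinct nodes $\tau_1,\dots,\tau_K$ and a random index $k^*\in[K]$, taking each value with positive probability, such that
\begin{equation}\label{eq:quad}
\E\,\psi_j(\tau_{k^*})=0\qquad(1\le j<2K).
\end{equation}

\emph{Step 1: the answers.}
The following construction is repeated independently for each row. Draw $k^*$, and divide the workers into $K$ groups of mass $1/K$, using Lemma~\ref{lem:twins}. Group $k^*$ consists of the reliable category, of mass $\alpha$, and error categories with masses $\mathcal Y$. Every other group consists of error categories with masses $\mathcal X$.

Let $M=\max\{|\mathcal X|,|\mathcal Y|+1\}$. Independently in each group, give the categories distinct, uniformly random labels from $[M]$. A category with label $j$ in group $k$ answers
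\[
\tau_k+d^{-K}(j-U/2)/M,
\]
where each category has its own independent $U$, uniform on $[0,1]$. Let $s$ be the answer of the reliable category, and let $z\in\R^n$ be the answers of $n$ independently drawn workers.

We claim that $z$ is independent of $k^*$. Record which draws fall in the same category, and the group of each resulting block. Given $k^*$, the probability of any such pattern is a product over the groups. Each factor is a sum $\sum p_{i_1}^{n_1}\cdots p_{i_l}^{n_l}$ over distinct categories of that group, where the $n_1,\dots,n_l$ are block sizes. This sum is a fixed polynomial in the first $n$ power sums of the masses in the group. By Lemma~\ref{lem:twins} it does not depend on $k^*$. Given the pattern and $k^*$, the blocks in each group receive distinct uniform labels and independent values of $U$. This law does not depend on $k^*$ either, which proves the claim.

Put $\hat\psi_j(z)=\E[\psi_j(s)\mid z]$. We have $|s-\tau_{k^*}|\le d^{-K}$, so the claim and \eqref{eq:quad} give the first bound in
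\begin{equation}\label{eq:coeff}
|\hat\psi_j(z)|=O(d^{-K})\quad(1\le j<2K),\qquad|\hat\psi_j(z)|=O(1)\quad\text{uniformly in }j .
\end{equation}
The second bound follows from Cram\'er's inequality $|\psi_j(t)|\le2e^{t^2/4}$.

\emph{Step 2: the rows.}
For a unit vector $x$, let $a'=sx+(I-xx^\top)u$, where $u\sim\mathcal N(0,I_d)$ is independent of Step~1. Then $\ip{a'}x=s$. The sample of the instance with solution $x$ is $(a',z)/(2\sqrt d)$. If $\|a'\|>2\sqrt d$, we replace it by the zero row, on which all workers answer zero.

For large $d$, the answers of distinct categories differ by at least $d^{-K}/(4M\sqrt d)>d^{-K-1}$. So Assumption~\ref{ass} holds. Since $K\ge2$, \eqref{eq:quad} gives $\E\tau_{k^*}^2=1$, and hence $|s|\ge1/2$ with probability bounded below. For a unit vector $w$,
\[
\ip{a'}w=s\ip xw+u_0\sqrt{1-\ip xw^2},
\]
where $u_0$ is standard normal and independent of $s$. With probability bounded below, $|s|\ge1/2$, $|u_0|\ge1$ and the two terms do not have opposite signs. In that case $|\ip{a'}w|\ge1/2$. The probability of replacement tends to zero as $d\to\infty$. This proves (a).

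Each sample is a fixed function of $(a',z)$, so it suffices to prove (b) for queries $\Phi(a',z)$. Write $\E_x$ for expectation in the instance $x$. Write $\E_0$ and $\Var_0$ for expectation and variance when $a'\sim\mathcal N(0,I_d)$ is independent of $z$.

\emph{Step 3: one query.}
Let $S$ be a subset of the unit sphere with normalized measure at least $1/(8Q)$. Let $x,x'$ be independent and uniform on $S$, and let $\E_S$ be the average of $\E_x$. We show that every bounded measurable $\Phi$ satisfies
\begin{equation}\label{eq:chi}
(\E_S\Phi-\E_0\Phi)^2\le\chi\,\Var_0\Phi,\qquad\text{where }\chi=\sum_{j\ge1}\E[\hat\psi_j(z)^2]\ \E\ip x{x'}^j .
\end{equation}

We first bound $\chi$. Put $\zeta=|\ip x{x'}|$. By \eqref{eq:coeff}, $\chi=O\big(d^{-2K}+\E[\zeta^{2K}/(1-\zeta)]\big)$. Let $\zeta_0^2=4(K+1)\ln(8dQ)/d$. We may assume $\zeta_0\le1/2$, since otherwise (b) holds trivially for small $c$. The inner product of a fixed unit vector with a uniform unit vector has density at most $\sqrt d\,(1-t^2)^{(d-3)/2}$. Conditioning on $S$ multiplies this density by at most $8Q$. Using $1/(1-\zeta)\le2/(1-\zeta^2)$ and $d\ge10$, we obtain
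\[
\E\frac{\zeta^{2K}}{1-\zeta}\le2\zeta_0^{2K}+32Q\sqrt d\,e^{-d\zeta_0^2/4}\le2\zeta_0^{2K}+4d^{-K}.
\]
Thus $\chi\le\chi_0:=C_1(\ln(dQ)/d)^K$ for a constant $C_1$.

Next let $\Phi=\sum_I\Phi_I(z)\psi_I(a')$ be a finite sum, where the $\Phi_I$ are bounded and the $\psi_I$ are the product Hermite polynomials. For a multi-index $I$ with $|I|=j$, the Hermite generating function gives
\[
\E_x[\psi_I(a')\mid s,z]=\sqrt{j!/I!}\;x^I\,\psi_j(s).
\]
Consequently
\[
\E_S\Phi-\E_0\Phi=\sum_{I\ne0}\E\big[\Phi_I(z)\hat\psi_{|I|}(z)\big]\sqrt{|I|!/I!}\ \E[x^I].
\]
We have $\sum_{I\ne0}\E\Phi_I^2\le\Var_0\Phi$ and $\sum_{|I|=j}(j!/I!)(\E x^I)^2=\E\ip x{x'}^j$. So Cauchy--Schwarz gives \eqref{eq:chi} for these $\Phi$. Under both $\E_S$ and $\E_0$, the variable $\|a'\|$ has finite exponential moments. These finite sums are therefore dense in $L^2$ of the sum of the two laws, and \eqref{eq:chi} extends to all bounded $\Phi$.

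Now fix $\Phi$ with values in $[0,1]$, and let $\mu_0=\E_0\Phi$ and $\mu_x=\E_x\Phi$. The set of $x$ with $\mu_x-\mu_0>\sqrt{\chi_0\Var_0\Phi}$ has measure less than $1/(8Q)$, since otherwise it would violate \eqref{eq:chi}. The same holds for $\mu_0-\mu_x$. Hence, outside a set of measure at most $1/(4Q)$,
\[
(\mu_x-\mu_0)^2\le\chi_0\,\mu_0(1-\mu_0)\le2\chi_0\max\{\mu_x(1-\mu_x),\,|\mu_x-\mu_0|\}.
\]
If $m\le1/(2\chi_0)$, this says that $\mu_0$ is a valid reply of $\mathrm{VSTAT}(m)$ in the instance $x$.

\emph{Step 4: all queries.}
Suppose that $m\le1/(2\chi_0)$, and draw $x^*$ uniformly from the sphere. Let the oracle reply $\E_0\Phi$ whenever this is valid, and with the true mean otherwise. Fix the random choices of the algorithm, and consider the run in which every reply is $\E_0\Phi$. Its queries and its output do not depend on $x^*$. By Step~3 and a union bound, it is the actual run with probability at least $3/4$. For large $d$, a fixed output is within $1/2$ of $x^*$ with probability less than $1/4$. The average success probability is thus less than $1/2$, a contradiction. Hence $m>1/(2\chi_0)$, which proves (b).
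\end{proof}

\section{Conclusion}

Under an honest plurality with fixed parameters, a sufficiently overdetermined linear system can be solved in polynomial time without repeating any equation. Repetition lowers the exponent of the dimension to $\max\{1,\lfloor1/\alpha_n\rfloor\}$. For statistical query algorithms, the same formula gives a lower bound once $5n^3\beta$ is added to $\alpha_n$, and no correction is needed at $n=1$.

The results have several limits. The lower bound concerns statistical query algorithms and anonymous workers, so it does not apply to block-lists. We have not determined the exponent when $K<L$. The algorithm assumes exact reliable answers and exact arithmetic, and its constants grow quickly with $n$ and $1/\beta$. We have not tested it numerically. It would be useful to know whether a method with the low memory cost of RK can attain the same exponents.

\end{document}
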